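# A Short Proof of the Vertex Distribution in Todd's Random Linear Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Todd found the distribution of the basic variables of a vertex of $\{x : Ax = Ae,\ x\ge 0\}$, where $A$ is a standard Gaussian matrix and $e$ is the vector of ones. Here "a vertex" means the basic solution of a fixed basis, conditioned on being feasible. We prove this theorem by taking one linear combination of the equations and applying the Cramér–Wold theorem. No invariant measure, Jacobian or multivariate density is needed. The same lemma gives the corresponding theorem on the simplex. Two pointwise inequalities then yield Todd's bounds on the expected number of vertices when the dimensions are proportional, with a stronger lower bound.

## 1. Introduction.

Random polyhedra defined by Gaussian data have been studied both in geometric probability (Raynaud [11]) and in the average-case analysis of linear programming (Borgwardt [2]). Todd [13] introduced a model in which optimal solutions always exist, and found the joint distribution of the basic variables of a vertex. We take this result, theorem 3.6 of [13], as the main theorem of that paper. We also treat the vertex count derived from it (theorem 3.8) and its analogue on the simplex (theorem 6.1). The results of [13] on duality, boundedness and constraint hyperplanes are not considered.

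Todd's proof identifies the null space of a Gaussian matrix with the span of a Gaussian vector. This step rests on the uniqueness of an orthogonally invariant distribution, which he derives from the uniqueness of Haar measure; uniqueness on the sphere would also do. The underlying fact, that a Gaussian linear system has a multivariate Cauchy solution, is classical. It is a case of the matrix $t$ distribution (Dickey [4]). Girko [6] treated a single component, and Feinberg [5] obtains the joint density by a change of variables in a matrix integral. Baci, Bonnet and Thäle [1, section 3.1] use Haar measure to find the law of the norm of the point where a random subspace meets a fixed flat.

Another route goes through facets of Gaussian polytopes. Hug, Munsonius and Reitzner [7] reduce the probability of a facet to one dimension by the Blaschke–Petkantschin formula. Leroux and Rademacher [10, theorem 7] have a short proof of this reduction, which is the closest in spirit to ours. It uses rotational symmetry and the distance from one Gaussian vector to the span of others. These arguments concern polyhedra in inequality form. To transfer them to standard form one again needs to identify Gaussian null spaces with Gaussian ranges; see [13, theorem 2.2] or Kabluchko [8, section 2.2].

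We work directly in standard form and ask only for the value of one linear function at the basic solution. A single combination of the equations eliminates every other unknown, leaving a quotient of two independent normal variables. Since the linear function is arbitrary, this determines the joint law. The distributions obtained are not new, and testing against a normal to the remaining columns is a familiar device (see, e.g., Sankar, Spielman and Teng [12]). Our contribution is to use that device in an arbitrary direction of an arbitrary flat, so that one short argument proves both of Todd's vertex theorems.

Section 2 contains this argument. Section 3 deduces the vertex distribution and the vertex count, and section 4 treats the simplex. Throughout, $m,d\ge1$, $n=m+d$ and $\delta=\sqrt d$. We write $e$ for a vector of ones of any length, and $\stackrel d=$ for equality in distribution. A matrix or vector is *standard Gaussian* if its entries are independent $N(0,1)$ variables. For a vector in a subspace, this refers to its coordinates in an orthonormal basis.

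The words "a vertex" require care. An erratum [14], of which we have seen only the abstract, reports that one of the results on vertices in [13] is incorrect. The proof in [13] fixes a basis and conditions on its feasibility. We prove the theorem in that sense, for all $m$ and $d$. The following example shows that it is false if read as a statement about one vertex selected from each instance.

**Example 1.1: two variables.** Let $m=d=1$ and $A=(a_1,a_2)$. The basic solutions of $Ax=Ae$ are $(1+r,0)$ and $(0,1+1/r)$, where $r=a_2/a_1$. Each of the intervals $(-\infty,-1)$, $(-1,0)$, $(0,1)$, $(1,\infty)$ contains $r$ with probability $1/4$. Given that the first basis is feasible, its basic variable is therefore below $1$ with probability $1/3$. However, every vertex has its basic variable below $1$ when $r<0$, and above $1$ when $r>0$. So any rule that selects one vertex from each instance, such as an optimal or a uniformly random one, gives probability $1/2$.

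## 2. Gaussian equations on a flat.

We use two standard facts.

a) If $G$ is a standard Gaussian matrix and $t_1,\dots,t_j$ are fixed orthonormal vectors, then $Gt_1,\dots,Gt_j$ are independent standard Gaussian vectors. Indeed, their entries are jointly normal and uncorrelated, with variance one.

b) (Cramér and Wold [3].) If $u$ and $v$ are random vectors in a Euclidean space and $t^Tu\stackrel d=t^Tv$ for every unit vector $t$, then $u\stackrel d=v$. Indeed, their characteristic functions agree.

**Lemma 2.1.** *Fix a $k$-dimensional subspace $L\subseteq\mathbb R^n$ and a vector $q$ orthogonal to $L$. Let $G$ be a standard Gaussian $k\times n$ matrix. With probability one, exactly one $u\in L$ satisfies $G(q+u)=0$, and*
$$u\stackrel d=\|q\|\,\lambda/|\lambda_0|,$$
*where $\lambda$ is standard Gaussian in $L$ and $\lambda_0$ is an independent $N(0,1)$ variable.*

**Proof.** The case $k=0$ is trivial, so let $k\ge1$. By (a), the restriction of $G$ to $L$ is a square standard Gaussian matrix in an orthonormal basis of $L$. It is thus nonsingular with probability one, and $u$ exists and is unique.

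Fix a unit vector $t\in L$ and let $W=L\cap t^\perp$. Since $\dim W=k-1$, there is a unit vector $y\in\mathbb R^k$ orthogonal to $GW$. Choose it measurably from the restriction of $G$ to $W$, say by normalizing the first nonzero projection of a coordinate vector onto $(GW)^\perp$. As $u-(t^Tu)t\in W$, multiplying $G(q+u)=0$ by $y^T$ leaves
$$y^TGq+(t^Tu)\,y^TGt=0. \tag{1}$$

Now $q$, $t$ and $W$ are mutually orthogonal, so $Gq$, $Gt$ and $y$ are independent by (a). Given $y$, the variables $y^TGq$ and $y^TGt$ are therefore independent $N(0,\|q\|^2)$ and $N(0,1)$. By (1), $t^Tu$ is minus their quotient. The numerator is symmetric, so signs do not matter, and
$$t^Tu\stackrel d=\|q\|\,t^T\lambda/|\lambda_0|.$$
This holds for every unit $t\in L$, so (b) gives the result. ∎

## 3. Properties of the feasible region.

**Model 1** (Todd [13]). Let $A$ be a standard Gaussian $m\times n$ matrix and let $\hat x\in\mathbb R^n_+$. The feasible region is
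$$X=\{x: Ax=A\hat x,\ x\ge0\}.$$

The objective function plays no part below. We take $\hat x$ fixed; a random $\hat x$ independent of $A$ is handled by conditioning on it.

For an $m$-subset $\beta$ of $\{1,\dots,n\}$ with complement $\nu$, the *basic solution* $\bar x$ is defined by $A\bar x=A\hat x$ and $\bar x_\nu=0$. With probability one, every $\beta$ has a unique basic solution, and the vertices of $X$ are the nonnegative basic solutions.

### 3.1 Distribution of a vertex.

Let $\lambda_0,\dots,\lambda_m$ be independent $N(0,1)$ variables and put $\lambda=(\lambda_1,\dots,\lambda_m)^T$. Define
$$\mathcal F=\{\lambda_i\le|\lambda_0|/\delta\ \text{ for } i=1,\dots,m\},\qquad p=P(\mathcal F).$$

**Theorem 3.1.** *In model 1, the basic solution of a fixed $\beta$ satisfies*
$$\bar x_\beta\stackrel d=\hat x_\beta-\|\hat x_\nu\|\,\lambda/|\lambda_0|. \tag{2}$$
*In particular, if $\hat x=e$, then $\bar x$ is a vertex with probability $p$. Given that it is a vertex, its basic variables have the joint law of $1-\delta\lambda_i/|\lambda_0|$, $i=1,\dots,m$, given $\mathcal F$.*

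**Proof.** Apply lemma 2.1 with $G=A$, $L=\{x:x_\nu=0\}$, $q_\beta=0$ and $q_\nu=-\hat x_\nu$. Then $\bar x=\hat x+q+u$, and (2) follows because $\lambda\stackrel d=-\lambda$. If $\hat x=e$, then $\|\hat x_\nu\|=\delta$, and the right side of (2) is nonnegative exactly on $\mathcal F$. ∎

This proves theorem 3.6 of [13]. Its consequences for degeneracy and distance follow quickly.

**Corollary 3.2.** *With probability one, every vertex of $X$ other than $\hat x$ is nondegenerate.*

**Proof.** If $\hat x_\nu=0$, then $\bar x=\hat x$. Otherwise (2) shows that each basic variable is nonzero with probability one. There are finitely many choices of $\beta$. ∎

When $\hat x=e$, vertices thus correspond one-to-one to feasible bases. Hence, for every Borel function $g\ge0$ on $\mathbb R^m$,
$$E\sum_{v\text{ vertex of }X}g(v_+)=\binom nd\,E\big[g(e-\delta\lambda/|\lambda_0|)\,1_{\mathcal F}\big], \tag{3}$$
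where $v_+$ lists the positive components of $v$ in order of index. So the conditional law in theorem 3.1 also describes a random vertex when each instance is weighted by its number of vertices. This weighting explains example 1.1.

**Corollary 3.3.** *Let $\hat x=e$. The distance from $e$ to the basic solution of a fixed basis, conditioned on feasibility, has infinite mean. So does the distance from $e$ to a uniformly chosen vertex of $X$.*

**Proof.** The event $\{\lambda\le0\}$ is contained in $\mathcal F$, and $\lambda$ is independent of $\lambda_0$. So (2) gives
$$E\big[\|\bar x-e\|\,1_{\{\bar x\ge0\}}\big]\ge\delta\,E\big[|\lambda_1|\,1_{\{\lambda\le0\}}\big]\,E\big[1/|\lambda_0|\big]=\infty.$$
Whenever $\bar x$ is feasible, a uniform choice selects it with probability at least $1/\binom nd$. ∎

### 3.2 Counting vertices.

Let $V$ be the number of vertices of $X$, and let $\Phi$ be the standard normal distribution function. For $\alpha>0$ put
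$$f(\theta)=\Phi(\theta)^\alpha\exp(-\theta^2/2),\qquad \tau=\max_\theta f(\theta),\qquad \sigma=\tau\,(1+\alpha)^{1+\alpha}\alpha^{-\alpha}.$$

**Theorem 3.4.** *Let $\hat x=e$ and $m=\alpha d$. There are positive constants $c$ and $C$, depending only on $\alpha$, such that*
$$c\,\sigma^d/d\le EV\le C\,\sigma^d. \tag{4}$$

**Proof.** Take $g=1$ in (3) and condition on $\theta=|\lambda_0|/\delta$ to get
$$EV=\binom nd\,p=\binom nd\,\delta\sqrt{2/\pi}\int_0^\infty f(\theta)^d\,d\theta.$$
The ratio $k!/(k^{k+1/2}\exp(-k))$ lies between two positive constants for all $k\ge1$, by Stirling's formula. Hence $\binom nd\delta$ is within constant factors, depending only on $\alpha$, of $n^n/(m^md^d)=(\sigma/\tau)^d$. It remains to bound the integral.

The function $f$ is continuous, vanishes at infinity, and satisfies $f(-\theta)\le f(\theta)$ for $\theta\ge0$. So it attains its maximum at some $\theta_*\ge0$. Since $\Phi$ is at most one and increasing,
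$$f(\theta)^d\le\tau^{d-1}\exp(-\theta^2/2)\qquad\text{for all }\theta,$$
$$f(\theta_*+s)^d\ge\tau^d\exp(-d\theta_*s-ds^2/2)\ge\tau^d\exp(-\theta_*-\tfrac12)\qquad\text{for }0\le s\le1/d.$$
The integral therefore lies between $\exp(-\theta_*-\frac12)\,\tau^d/d$ and $\sqrt{\pi/2}\,\tau^{d-1}$. ∎

For $0<\epsilon<\sigma$, the sequence $d(1-\epsilon/\sigma)^d$ is bounded. Thus (4) implies the bounds $c_1(\sigma-\epsilon)^d\le EV\le c_2\sigma^d$ of [13, theorem 3.8]. The two inequalities above are a quantitative form of the convergence of $L^d$ norms to the supremum norm, which Leroux and Rademacher [10] invoke for facets. Laplace's method would give finer asymptotics, as Todd notes.

## 4. The model on the simplex.

Todd's third model is motivated by Karmarkar's algorithm [9]. We keep its number.

**Model 3** (Todd [13]). Let $\bar A$ be a standard Gaussian $(m-1)\times n$ matrix and let $A=\bar A(I-ee^T/n)$. The feasible region is
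$$X_3=\{x:Ax=0,\ e^Tx=n,\ x\ge0\}.$$

On the hyperplane $e^Tx=n$, the equation $Ax=0$ reads $\bar A(x-e)=0$. The basic solution $\bar x$ of an $m$-subset $\beta$ satisfies these equality constraints together with $\bar x_\nu=0$.

**Theorem 4.1.** *Let $\mu\in\mathbb R^m$ be normal with mean zero and covariance $I+ee^T/d$. In model 3, the basic solution of a fixed $\beta$ exists and is unique with probability one, and $\bar x_\beta\stackrel d=n\mu/e^T\mu$. Given that $\bar x$ is a vertex, $\bar x_\beta$ has the law of $n\mu/e^T\mu$ given $\mu\ge0$.*

**Proof.** Apply lemma 2.1 with $G=\bar A$, $L=\{x:x_\nu=0,\ e^Tx=0\}$, $q_\beta=(d/m)e$ and $q_\nu=-e$. Here $\dim L=m-1$, $q$ is orthogonal to $L$, and $\|q\|^2=dn/m$. The basic solution is $\bar x=e+q+u$, so
$$\bar x_\beta=(n/m)e+u_\beta.$$

Let $\Pi$ be the orthogonal projection of $\mathbb R^m$ onto $e^\perp$. Then
$$n\mu/e^T\mu=(n/m)e+n\,\Pi\mu/e^T\mu.$$
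The covariance of $\mu$ has eigenvalue $1$ on $e^\perp$ and eigenvalue $n/d$ along $e$. So $\Pi\mu$ is standard Gaussian in $e^\perp$ and independent of $e^T\mu$, which is $N(0,mn/d)$. Since $n/\sqrt{mn/d}=\|q\|$ and $\Pi\mu$ is symmetric, the lemma gives $u_\beta\stackrel d=n\,\Pi\mu/e^T\mu$. This proves the first assertion.

The vector $n\mu/e^T\mu$ is nonnegative exactly when $\mu\ge0$ or $\mu\le0$. Replacing $\mu$ by $-\mu$ exchanges these events and preserves both this vector and the law of $\mu$. So we may condition on $\mu\ge0$ alone. ∎

**Corollary 4.2.** *Let $V_3$ be the number of vertices of $X_3$, and $V$ that of $X$ with $\hat x=e$ and the same $m$ and $d$. Then $EV\le EV_3\le2EV$. In particular, when $m=\alpha d$, the bounds (4) hold for $EV_3$ with $C$ doubled.*

**Proof.** By theorem 4.1, all basic variables are nonzero with probability one, so $EV_3=2\binom ndP(\mu\ge0)$. We may take $\mu=(\lambda_0/\delta)e-\lambda$. Then
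$$\mathcal F\cap\{\lambda_0>0\}\subseteq\{\mu\ge0\}\subseteq\mathcal F,$$
so $p/2\le P(\mu\ge0)\le p$. Since $EV=\binom ndp$, the result follows. ∎
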